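# A Muckenhoupt Condition Characterizes Directional Differentiability for $H_0^1$-Elliptic Variational Inequalities of the Second Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H_0^1$-elliptic variational inequalities in dimension $d\ge 2$ with non-smooth term $\int_\Omega c\,j(v)\,dx$, where $c$ is continuous and positive and $j$ is a finite convex function. We determine all $j$ for which the solution map is directionally differentiable at every load. For loads in $H^{-1}$, and equally for loads in $L^p$ with $d/2<p<\infty$, this holds if and only if $j'$ is locally absolutely continuous, $j'$ has one-sided derivatives in $[0,\infty]$ at every point, and $1+j''$ is locally a Muckenhoupt $A_1$-weight. If $j'$ is locally Hölder continuous, these conditions are necessary already for bounded loads. For arbitrary $j$, we express the derivative through the pullback of the measure $j''$, provided that the solution is $C^1$ and its critical set has capacity zero.

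**Key words.** Variational Inequalities of the Second Kind, Directional Differentiability, Muckenhoupt Weights, Maximal Function, Capacity

**AMS subject classifications.** 35B30, 35J61, 42B25, 47J20, 49J40, 49K40

## 1. Introduction

The subject of this paper is the solution map $S:f\mapsto w$ of

$$
w\in H_0^1(\Omega),\quad a(w,v-w)+\int_\Omega c\,j(v)\,dx-\int_\Omega c\,j(w)\,dx\ge\langle f,v-w\rangle\quad\forall v\in H_0^1(\Omega).\tag{P}
$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $a$ is a second-order elliptic form, $c$ is continuous and positive, and $j:\mathbb R\to[0,\infty)$ is convex (see Assumption 2.1). We ask: *for which $j$ is $S$ directionally differentiable at every load, with no hypothesis on the solution?*

Theorem 5.3 answers this question for loads in $H^{-1}(\Omega)$ and for loads in $L^p(\Omega)$, $d/2<p<\infty$. Two conditions are necessary and sufficient. The first is that $j'$ be locally absolutely continuous and satisfy

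$$
\frac1{|I|}\int_I j''\,ds\le C\Big(1+\operatorname*{ess\,inf}_I j''\Big)
$$

for all intervals $I$ in a bounded set, with $C$ depending on that set. This is Muckenhoupt's $A_1$-condition [16] for $1+j''$. The second is that $j'$ have one-sided derivatives, possibly infinite, at every point.

The first condition separates problems that look very similar. For $0<\gamma<1$, the solution map of $-\Delta w+\operatorname{sgn}(w)|w|^\gamma=f$ is known to be Fréchet differentiable from $L^2$ to $H_0^1$, see [1]. We find that

$$
-\Delta w+\max(w,0)^\gamma=f
$$

has a bounded load, with a $C^2$-solution, at which a directional derivative fails to exist even in the sense of distributions. The same failure occurs for some $j'$ that are differentiable at every point. Conversely, $S$ can be Fréchet differentiable on $L^p$ although $j'$ is Lipschitz on no interval.

We briefly review earlier work. For inequalities of the first kind, directional differentiability follows from polyhedricity [9, 15]. This property fails for the dual of (P) with $j=|\cdot|$, see [4]. For this $j$, derivatives were obtained in [7, 11] under additional hypotheses on the solution. Our starting point is the paper [3] of Christof and Meyer. They prove Lipschitz estimates for arbitrary convex $j$, and directional differentiability for piecewise $C^2$-functions with one kink under assumptions on the zero set of $w$. They also point out that no strategy is available for general $j$, and that their formula resembles a pullback of $j''$.

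Results without hypotheses on $w$ are known for particular nonlinearities, such as $j'=\max(0,\cdot)$ in [2] and the odd powers in [1]. Abstractly, directional differentiability corresponds to second-order epi-differentiability of the integral functional [5, 8]. On Lebesgue spaces, this property has been studied through the integrand, point by point [8, 13]. Our result shows that no such pointwise reduction is possible on $H_0^1$. We know of no earlier characterization of the admissible $j$.

Section 2 contains the assumptions and some facts about functions of one variable. Section 3 reduces the problem to second-order difference quotients. Section 4 proves sufficiency and the pullback formula. Section 5 constructs the counterexamples and contains the main theorem. Section 6 gives examples and a comparison with [3].

## 2. Preliminaries and Notation

We write $r^\pm:=\max(\pm r,0)$. The letter $C$ denotes a generic constant, and $|E|$ is the Lebesgue measure of $E$.

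**Assumption 2.1 (Standing Assumptions).**

a) *$\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain.*

b) *$a(u,v)=\langle Au,v\rangle$, where $Au=-\sum_{i,l}\partial_l(a_{il}\partial_iu)+a_0u$. The coefficients $a_{il}\in C^1(\overline\Omega)$ are uniformly elliptic and need not be symmetric, and $0\le a_0\in L^\infty(\Omega)$.*

c) *$c\in C(\overline\Omega)$ is positive on $\overline\Omega$.*

d) *$j:\mathbb R\to[0,\infty)$ is convex with $j(0)=0$.*

We equip $V:=H_0^1(\Omega)$ with the norm $\|v\|:=a(v,v)^{1/2}$ and $V^*=H^{-1}(\Omega)$ with the dual norm $\|\cdot\|_*$. Then $S:V^*\to V$ is well defined and $1$-Lipschitz. From [3, Theorems 2.4 and 2.6] we use the following facts for $p>d/2$. Loads in $L^p$ have bounded solutions. The map $(c,f)\mapsto w$ is Lipschitz from bounded subsets of $L^p_+\times L^p$ into $L^\infty$. If moreover $j\in C^1$, then $Aw+cj'(w)=f$.

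Throughout, $j'$ is the right derivative of $j$, and $m$ is the second distributional derivative of $j$, a non-negative Radon measure. The symbol $j''$ stands for the classical derivative of $j'$, which exists almost everywhere. For $\rho\neq0$ and $t>0$, set

$$
D(s,\rho):=\frac{j'(s+\rho)-j'(s)}{\rho},\qquad
\psi_t(s,r):=\frac{j(s+tr)-j(s)-tr\,j'(s)}{t^2}=\int_0^r u\,D(s,tu)\,du .
$$

The function $\psi_t(s,\cdot)$ is convex and non-negative and vanishes at $0$. For $\rho>0$ we have $D(s,\rho)=m((s,s+\rho])/\rho$.

**Definition 2.2.** *Let $U\subset\mathbb R$ be an open interval. We consider two conditions on $U$.*

(A) *$j'$ is locally absolutely continuous on $U$, and for each compact interval $H\subset U$ there is a $C$ with*

$$
\frac1{|I|}\int_Ij''\,ds\le C\Big(1+\operatorname*{ess\,inf}_Ij''\Big)\quad\text{for all intervals } I\subset H .
$$

(B) *The limits $j''_\pm(s):=\lim_{\rho\searrow0}D(s,\pm\rho)$ exist in $[0,\infty]$ for every $s\in U$.*

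*We denote by $\mathcal G$ the union of all open intervals on which both conditions hold. For $s\in\mathcal G$, with $0\cdot\infty:=0$, we put*

$$
\psi(s,r):=\tfrac12j''_+(s)(r^+)^2+\tfrac12j''_-(s)(r^-)^2 .
$$

**Lemma 2.3.**

a) *If* (A) *holds near each point of a compact set $H$, then there are $C,\bar\rho>0$ with $D(s,\rho)\le C(1+D(s,\rho'))$ for all $s\in H$ and $0<|\rho'|\le|\rho|\le\bar\rho$.*

b) *If $s\in\mathcal G$, $t_n\searrow0$ and $r_n\to r$, then $\lim\psi_{t_n}(s,r)=\psi(s,r)\le\liminf\psi_{t_n}(s,r_n)$.*

c) *For compact $H\subset\mathcal G$ and $l>0$, we have $\psi_t(s,r)\le C(r^2+\psi(s,r))$ for all $s\in H$, $|r|\le l$ and $t\le\bar\rho/l$.*

*Proof.* Ad a): Let $I=[s-|\rho|,s+|\rho|]$. Then $D(s,\rho)$ is at most twice the mean of $j''$ over $I$, and $D(s,\rho')\ge\operatorname{ess\,inf}_Ij''$. Compactness makes the constants uniform.

Ad b): The limit follows from the integral formula for $\psi_t$. If $r\ne0$ and $0<\vartheta<1$, then $\vartheta r$ eventually lies between $0$ and $r_n$. Hence the lower limit is at least $\vartheta^2\psi(s,r)$.

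Ad c): Let $\rho'\to0$ in a), with $\rho'$ of the same sign as $\rho$, and integrate. ∎

It matters that c) holds at *every* $s$, since a solution may map a set of positive measure into a null set.

For the counterexamples we need the maximal function

$$
M(s):=\sup_{0<r\le1}\frac{m([s-r,s+r])}{r}
$$

and a transition profile $\eta\in C^2(\mathbb R)$. We set $\eta(u):=u-\sin(2\pi u)/(2\pi)$ on $[0,1]$, $\eta:=0$ on $(-\infty,0]$, and $\eta:=1$ on $[1,\infty)$.

**Lemma 2.4.**

a) *If* (A) *fails on $\mathbb R$, then there is a convergent sequence of points $s$ at which $j'$ is differentiable and along which $M(s)/(1+j''(s))\to\infty$. At each of these points, $M(s)<\infty$.*

b) *Let $0\le\gamma<1$, and suppose $m(I)\le L|I|^\gamma$ for all non-degenerate intervals $I\subset[s-2,s+2]$. Then for $0<h\le1/2$ there is a $\sigma$ with $|\sigma-s|\le h$ and $M(\sigma)\le CLh^{\gamma-1}$, where $C$ is absolute.*

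c) *If $|\sigma-\sigma'|\le1$ and $0<\tau\le1/2$, then*

$$
\int_0^1D\big(\sigma+(\sigma'-\sigma)\eta(u),\tau\big)\,du\le M(\sigma)+M(\sigma').
$$

*Proof.* Ad a): Clearly $M$ is finite wherever $j'$ is differentiable. If no such sequence exists, then $M\le C(1+j'')$ a.e. on each compact interval $H$. For compact intervals $I\subset H$ with $0<|I|\le1$, this gives

$$
m(I)\le|I|\operatorname*{ess\,inf}_IM\le C|I|\Big(1+\operatorname*{ess\,inf}_Ij''\Big)\le C\int_I(1+j'')\,ds .
$$

Thus $m$ is absolutely continuous and the inequality in (A) holds for $|I|\le1$. It is trivial for longer intervals.

Ad b): For $|\sigma-s|\le h$, the radii $r\ge h$ contribute at most $CLh^{\gamma-1}$ to $M(\sigma)$. Smaller radii involve only the restriction of $m$ to $[s-2h,s+2h]$, whose mass is at most $4Lh^\gamma$. By the weak-type maximal inequality [14, Theorem 2.19], the set where their contribution exceeds $\Lambda$ has measure at most $CLh^\gamma/\Lambda$. This is less than $2h$ if $\Lambda$ is a large multiple of $Lh^{\gamma-1}$.

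Ad c): The case $\sigma=\sigma'$ is trivial. Let $I$ be an interval of length $r\le1/2$ with endpoint $\sigma$. Fubini's theorem yields

$$
\frac1r\int_ID(s,\tau)\,ds\le\frac{\min(r,\tau)}{r\tau}\,m([\sigma-r-\tau,\sigma+r+\tau])\le2M(\sigma).
$$

Since $\eta$ is convex and strictly increasing on $[0,1/2]$, it maps the Lebesgue measure of this interval to a measure with non-increasing density on $(0,1/2)$. That measure is a superposition, of total weight $1/2$, of uniform distributions on intervals $(0,b)$. So the integral over $[0,1/2]$ is at most $M(\sigma)$. The other half is symmetric. ∎

## 3. Reduction to Second-Order Difference Quotients

We follow the primal approach of [3, Section 3]. Fix $f,g\in V^*$ and write $w:=S(f)$ and $J(v):=\int_\Omega c\,j(v)\,dx$. Define

$$
\delta_t:=\frac{S(f+tg)-w}{t},\qquad Q_t(z):=\frac{J(w+tz)-J(w)-t\langle f-Aw,z\rangle}{t^2}\ge0 .
$$

Testing the inequality for $S(f+tg)$ with $w+tz$ gives

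$$
a(\delta_t,z-\delta_t)+Q_t(z)-Q_t(\delta_t)\ge\langle g,z-\delta_t\rangle\quad\forall z\in V.\tag{3.1}
$$

For $z=0$ we obtain

$$
\|\delta_t\|^2+Q_t(\delta_t)\le\langle g,\delta_t\rangle\le\|g\|_*^2.\tag{3.2}
$$

In particular, $\delta_t$ converges in the sense of distributions if and only if it converges weakly in $V$. Since $g\mapsto\delta_t$ is $1$-Lipschitz, the directions $g$ for which this happens form a closed subset of $V^*$. Therefore:

**Remark 3.1.** *If $\delta_t$ fails to converge weakly for some $g\in V^*$, then it fails to converge in the sense of distributions for some $g\in C_c^\infty(\Omega)$.*

We shall twice use the following approximation. If $\varphi_k\to z$ in $V$, then

$$
z_k:=\min(z^+,\varphi_k^+)-\min(z^-,\varphi_k^-)\tag{3.3}
$$

converges to $z$ in $V$, lies pointwise between $0$ and $z$, and satisfies $|z_k|\le|\varphi_k|$.

Let $V_w$ be the set of bounded functions in $V$ that vanish a.e. on $\{|w|>l\}$ for some $l$. This set is dense in $V$, because $\varphi\min(1,(2-|w|/l)^+)\to\varphi$ as $l\to\infty$ for each $\varphi\in C_c^\infty(\Omega)$. If $\varphi_k\in V_w$ in (3.3), then $z_k\in V_w$.

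**Lemma 3.2.** *Suppose that $j$ is differentiable at $w(x)$ for a.e. $x$, or that $w$ is bounded and $f-Aw=cj'(w)$. Then*

$$
Q_t(z)=\int_\Omega c\,\psi_t(w,z)\,dx\quad\forall z\in V .
$$

*Proof.* The second case is immediate. In the first case, let $z\in V_w$. Testing (P) with $w\pm\varepsilon z$ and letting $\varepsilon\to0$ gives $\langle f-Aw,z\rangle=\int_\Omega cj'(w)z\,dx$, so the formula holds on $V_w$.

For general $z$, take $z_k\in V_w$ as in (3.3) with $z_k\to z$ a.e. We have $0\le j(w+tz_k)\le j(w)+j(w+tz)$ and $0\le\psi_t(w,z_k)\le\psi_t(w,z)$. Both sides of the formula therefore converge, by dominated convergence if the limit is finite and by Fatou's lemma otherwise. ∎

The next lemma is a standard form of the criterion in [5, 8].

**Lemma 3.3.** *Let $Q:V\to[0,\infty]$ have the following properties.*

a) *$Q(z)\le\liminf Q_{t_n}(z_n)$ whenever $t_n\searrow0$ and $z_n\rightharpoonup z$.*

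b) *Every $z$ with $Q(z)<\infty$ is the limit in $V$ of functions $z_k$ with $\limsup_{t\searrow0}Q_t(z_k)\le Q(z)$.*

*Then $S:V^*\to V$ is Hadamard directionally differentiable at $f$, and $\delta=S'(f;g)$ is the unique solution of*

$$
Q(\delta)<\infty,\qquad a(\delta,z-\delta)+Q(z)-Q(\delta)\ge\langle g,z-\delta\rangle\quad\forall z\in V.\tag{3.4}
$$

*Proof.* Let $\delta_{t_n}\rightharpoonup\delta$ with $t_n\searrow0$. By (3.2) and a), $Q(\delta)<\infty$. Insert $z_k$ in (3.1) and let first $n\to\infty$, then $k\to\infty$. This gives

$$
\|\delta\|^2\le\limsup\|\delta_{t_n}\|^2\le a(\delta,z)+Q(z)-Q(\delta)-\langle g,z-\delta\rangle .
$$

Hence $\delta$ solves (3.4), and the choice $z=\delta$ shows that the convergence is strong. By coercivity, (3.4) has at most one solution, so the whole family $\delta_t$ converges. The Hadamard property follows because $S$ is Lipschitz. ∎

Roughly speaking, $Q_t$ is a quadratic form whose potential is the mean of $m$ over an interval of length $t$ at the level $w(x)$. Under (A), these means are dominated by their limit. Without (A), there are levels at which the mean is very large at one scale and comparatively small at all much finer scales. We will make $w$ equal to such levels on sets of small measure whose capacity is bounded below.

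## 4. Existence of Directional Derivatives

**Theorem 4.1.** *Let* (A) *and* (B) *hold on $\mathbb R$. Then $S:V^*\to V$ is Hadamard directionally differentiable at every $f\in V^*$. The derivative is given by* (3.4) *with*

$$
Q(z)=\frac12\int_\Omega c\,\big(j''_+(w)(z^+)^2+j''_-(w)(z^-)^2\big)\,dx .
$$

*Proof.* Since $j\in C^1$, Lemma 3.2 applies. Property a) of Lemma 3.3 follows from Lemma 2.3 b) and Fatou's lemma, along subsequences that converge a.e.

For property b), let $Q(z)<\infty$ and take $z_k\in V_w$ as in (3.3). For small $t$, Lemma 2.3 c) bounds $\psi_t(w,z_k)$ by the integrable function $C_k(z_k^2+\psi(w,z_k))$. Thus $Q_t(z_k)\to Q(z_k)\le Q(z)$. ∎

**Remark 4.2.** *Theorem 4.1 also covers perturbations of $c$. Let $f,g,h\in L^p(\Omega)$, $p>d/2$, with $c+th\ge0$ for small $t$, and let $w_t$ be the solution for the data $(c+th,f+tg)$. Then $w_t\to w$ in $L^\infty$ and $w_t=S(f+t(g-hj'(w_t)))$. By the Hadamard property, $(w_t-w)/t\to S'(f;g-hj'(w))$ in $V$.*

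For arbitrary $j$ and a $C^1$-solution, only critical points with values outside $\mathcal G$ can obstruct differentiability. The next proof extends the computation in [3, Proposition 4.6 b)] from a Dirac mass to a general measure $m$.

**Theorem 4.3.** *Let $f\in V^*$ be such that $w=S(f)\in C^1(\Omega)$ and*

$$
\mathcal N:=\{x\in\Omega:\nabla w(x)=0,\ w(x)\notin\mathcal G\}
$$

*has $H^1$-capacity zero. Then $S$ is Hadamard directionally differentiable at $f$. The derivative is given by* (3.4) *with*

$$
Q(z)=\frac12\int_{\mathbb R}\int_{\{w=s,\,\nabla w\ne0\}}c\,\frac{(\operatorname{tr}z)^2}{|\nabla w|}\,d\mathcal H^{d-1}\,dm(s)+\int_{\{\nabla w=0\}}c\,\psi(w,z)\,dx .
$$

*Proof.* The kinks of $j$ form a countable set outside $\mathcal G$, and $\nabla w=0$ a.e. on its preimage. Since $|\mathcal N|=0$, this preimage is a null set, and Lemma 3.2 applies.

Choose a locally finite partition of unity $(\zeta_i)$ on the open set $\Omega\setminus\mathcal N$ with the following property. Each $\zeta_i$ has compact support either in $\{w\in\mathcal G\}$, or in a neighborhood that, after a rotation, $x\mapsto(x',w(x))$ maps onto a box by a bi-Lipschitz $C^1$-diffeomorphism. Here $x'=(x_1,\dots,x_{d-1})$. Let $Q_t^i$ and $Q^i$ be the functionals with $c\zeta_i$ in place of $c$.

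In the first case, the coarea formula gives $Q^i(z)=\int_\Omega c\zeta_i\psi(w,z)\,dx$. As in Theorem 4.1, the lower bound in Lemma 3.3 a) holds for $Q^i$, and $Q_t^i(z)\to Q^i(z)$ for bounded $z$ with $Q^i(z)<\infty$.

In the second case, put $\Theta(u,r):=(r-u)^+$ for $u>0$ and $\Theta(u,r):=(u-r)^+$ for $u\le0$. Then

$$
\psi_t(s,r)=\frac1t\int_{\mathbb R}\Theta\Big(\frac{\sigma-s}t,r\Big)\,dm(\sigma),\qquad\int_{\mathbb R}\Theta(u,r)\,du=\frac{r^2}2 .
$$

In the coordinates $(x',s)$, the weight $b:=c\zeta_i/|\partial_dw|$ is continuous with compact support, and

$$
Q_t^i(z)=\iiint b(x',\sigma-tu)\,\Theta\big(u,z(x',\sigma-tu)\big)\,du\,dx'\,dm(\sigma).
$$

Let $z_n\rightharpoonup z$ with $|z_n|\le l$, so that only $|u|\le l$ contributes. The maps $s\mapsto z_n(\cdot,s)\in L^2(dx')$ are uniformly $\frac12$-Hölder continuous and converge in $L^2(ds)$. Hence they converge uniformly. Since $\Theta(u,\cdot)$ is $1$-Lipschitz,

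$$
Q_{t_n}^i(z_n)\to\frac12\iint b\,z^2\,dx'\,dm=Q^i(z).
$$

Summing over $i$ proves Lemma 3.3 a) for uniformly bounded sequences. The general case follows by truncation, which does not increase $Q_t$, and monotone convergence.

Finally, $C_c^\infty(\Omega\setminus\mathcal N)$ is dense in $V$ because $\mathcal N$ is relatively closed with capacity zero [10, Theorem 2.43]. If $Q(z)<\infty$, then (3.3) provides bounded $z_k\to z$ with compact support in $\Omega\setminus\mathcal N$ and $Q(z_k)\le Q(z)$. Only finitely many $\zeta_i$ meet this support, so $Q_t(z_k)\to Q(z_k)$. This is Lemma 3.3 b). ∎

## 5. Loads without Directional Derivatives

Replacing $j$ by $j(-\,\cdot)$ replaces $S$ by $-S(-\,\cdot)$. We may therefore always reflect $j$. Condition (B) is tested by a solution with a single plateau.

**Proposition 5.1.** *Suppose that* (A) *holds on $\mathbb R$ and* (B) *does not. Then there are $f\in L^\infty(\Omega)$, with $S(f)\in C_c^\infty(\Omega)$, and $g\in C_c^\infty(\Omega)$ such that $\delta_t$ does not converge in the sense of distributions.*

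*Proof.* After a reflection, there is an $s$ with

$$
b_1:=\liminf_{\rho\searrow0}D(s,\rho)<b_2:=\limsup_{\rho\searrow0}D(s,\rho).
$$

By Lemma 2.3 a), $D(s,\cdot)$ is bounded on bounded sets. Put $\phi_t(r):=(j'(s+tr)-j'(s))/t$, which is non-decreasing in $r$.

Choose $w\in C_c^\infty(\Omega)$ with $w=s$ on a ball $B$, and set $f:=Aw+cj'(w)$. Choose $z\in C_c^\infty(B)$ with $0\le z\le1$ and $z=1$ on a smaller ball $B'$. Then

$$
w+tz=S\big(f+t(Az+c\phi_t(z))\big).\tag{5.1}
$$

By Helly's theorem, there are $t_n\searrow0$ such that $\phi_{t_n}$ converges pointwise on $[0,1]$ to a function $\phi$ with $\phi(1)=b_2$. Let $g:=Az+c\phi(z)\in L^\infty(\Omega)$. Then (5.1) and the Lipschitz continuity of $S$ give $\delta_{t_n}\to z$.

Suppose that $\delta_t\rightharpoonup z$ as $t\searrow0$. The quotients $\delta_t$ are bounded in $L^\infty$ and satisfy $A\delta_t+c\phi_t(\delta_t)=g$ in $B$. Hence $c\phi_t(\delta_t)\to cb_2$ in the sense of distributions on $B'$.

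Now take $\varepsilon>0$ with $(1+\varepsilon)b_1<b_2$, and $t_n'\searrow0$ with $D(s,(1+\varepsilon)t_n')\to b_1$. Along a subsequence, $\delta_{t_n'}\to1$ a.e. in $B'$, so

$$
\limsup\phi_{t_n'}(\delta_{t_n'})\le\lim\phi_{t_n'}(1+\varepsilon)=(1+\varepsilon)b_1<b_2\quad\text{a.e. in }B'.
$$

As $\phi_t(\delta_t)$ is uniformly bounded, this contradicts Fatou's lemma. Remark 3.1 provides a smooth direction. ∎

The necessity of (A) is the main step. We need infinitely many plateaus, joined by layers that contribute only a bounded amount to $Q_t$ and keep $Aw$ in $L^p$. We arrange them along a Cantor set of codimension slightly less than two. The use of small sets of substantial capacity goes back to [6]. Oscillation between two sequences of scales is also the mechanism of the finite-dimensional counterexamples in [12, 17].

**Proposition 5.2.** *Suppose that* (A) *fails on $\mathbb R$, and let $2\le p<\infty$. Then there are $f\in L^p(\Omega)$ and $g\in C_c^\infty(\Omega)$ such that $\delta_t$ does not converge in the sense of distributions. If $j'$ is locally Hölder continuous, one can take $f\in L^\infty(\Omega)$ with $S(f)\in C_c^2(\Omega)$.*

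*Proof.* **Step 1 (levels and scales).** Take the sequence from Lemma 2.4 a), and let $s_*$ be its limit. For each member $s$, there is an $r\in(0,1]$ such that $m([s-r,s))$ or $m((s,s+r])$ is at least $rM(s)/4$. After passing to a subsequence and reflecting, we may assume that it is always the latter.

In the Hölder case, let $\gamma\in(0,1)$ be a Hölder exponent of $j'$ on $[s_*-3,s_*+3]$. Otherwise put $\gamma:=0$. Fix $\theta\in(0,1/4]$ so small that

$$
\begin{aligned}
&\alpha:=2-2\theta\ \text{ and }\ (3p+1)\theta<2&&\text{if }\gamma=0,\\
&\alpha:=2+2\theta\ \text{ and }\ \alpha(1-\gamma)<2-\theta&&\text{if }\gamma>0 .
\end{aligned}
$$

Define

$$
\lambda:=2^{-1/\theta}\le\tfrac1{16},\qquad h_n:=\tfrac13\lambda^{\alpha n},\qquad v_n:=2^n\lambda^{2n}=\lambda^{(2-\theta)n}.
$$

In both cases $\alpha(1-\gamma)<2-\theta$, so

$$
\sum_n(n+1)\,v_n\,h_n^{\gamma-1}<\infty.\tag{5.2}
$$

We select members $s_k$ of the sequence, integers $N_k$ and scales $\tau_k$ inductively, starting from $\tau_0:=1/2$. Let $N_k$ be the largest integer with $v_{N_k}M(s_k)\ge k$. Then

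$$
k\le v_{N_k}M(s_k)\le k\lambda^{-2}.\tag{5.3}
$$

Since $M/(1+j'')\to\infty$ along the sequence, we can take $s_k$ so far out that

$$
|s_k-s_*|\le h_k,\qquad N_k\ge2k,\qquad v_{N_k}\big(1+j''(s_k)\big)\le2^{-k}\tau_{k-1}.\tag{5.4}
$$

Next we choose $0<\tau_k\le\tau_{k-1}/2$ with

$$
D(s_l,\tau_k)\le1+j''(s_l)\quad\text{for }l=1,\dots,k.\tag{5.5}
$$

Let $r_k\in(0,1]$ satisfy $D(s_k,r_k)\ge M(s_k)/4$. Since $M(s_k)\to\infty$ and $m$ is locally finite, $r_k\to0$.

**Step 2 (the solution).** Consider the tree of the following finite words $\omega$ in the digits $0,1,2$.

- The *trunk* consists of all words without the digit $2$, including the empty word $\emptyset$.
- For $k\ge1$, *branch $k$* consists of the words of length at most $N_k$ that contain the digit $2$ exactly once, in position $k$. Its $2^{N_k-1}$ words of length $N_k$ are its *leaves*.

There are at most $(n+1)2^n$ words of length $n$. We write $\omega^-$ for the parent of $\omega$.

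For a leaf of branch $k$, set $\sigma_\omega:=s_k$ and $\kappa_\omega:=2^{-k}$. For any other word, of length $n$, set $\kappa_\omega:=1/2$ and use Lemma 2.4 b) to choose a level $\sigma_\omega$ with

$$
M(\sigma_\omega)\le Ch_n^{\gamma-1}.\tag{5.6}
$$

We take this level within distance $h_n$ of $s_*$ if $\omega$ is in the trunk, and within distance $h_n$ of $s_k$ if $\omega$ is in branch $k$. For every word of length $n\ge1$, (5.4) then yields

$$
|\sigma_\omega-\sigma_{\omega^-}|\le3h_{n-1}\le1,\qquad\kappa_\omega^{-2}\le4\cdot2^n=4\lambda^{-\theta n}.\tag{5.7}
$$

After a translation, $\overline{B_{5R}(0)}\subset\Omega$ for some $R>0$. Put $R_n:=R\lambda^n$ and $y(x):=(|x'|,x_d)\in\mathbb R^2$. Define centers by $y_\emptyset:=(4R,0)$ and, for $\omega$ of length $n$, by $y_{\omega i}:=y_\omega+(0,(i-1)R_n/4)$. With $\varrho_\omega(x):=|y(x)-y_\omega|$, define

$$
T_\omega:=\{\varrho_\omega<R_n\},\qquad L_\omega:=\{(1-\kappa_\omega)R_n<\varrho_\omega<R_n\},\qquad\varphi_\omega:=\eta\Big(\frac{R_n-\varrho_\omega}{\kappa_\omega R_n}\Big).
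$$

The set $T_\omega$ is a tube around a $(d-2)$-sphere (a pair of discs if $d=2$), and $L_\omega$ is its outer layer. The tubes of the children of $\omega$ are disjoint and lie in $\{\varrho_\omega\le5R_n/16\}$. On $T_\emptyset$, the map $y$ sends Lebesgue measure to a measure comparable to planar Lebesgue measure. In particular, $|T_\omega|$ is comparable to $\lambda^{2n}$.

With $\sigma_{\emptyset^-}:=0$, set

$$
w:=\sum_\omega(\sigma_\omega-\sigma_{\omega^-})\,\varphi_\omega .
$$

Terms of the same length $n$ have disjoint supports, of total measure at most $C(n+1)v_n$. By (5.7), each is bounded by $C\lambda^{\alpha n}$ and has $C^2$-norm at most $C\lambda^{(\alpha-2-\theta)n}$. So the series converges uniformly. If $\gamma>0$, it converges in $C^2$. If $\gamma=0$, it converges in $W^{2,p}$, because

$$
\sum_n\lambda^{-3\theta n}\big((n+1)v_n\big)^{1/p}<\infty .
$$

Define $f:=Aw+cj'(w)$. Then $w=S(f)$, the load has the asserted integrability, and Lemma 3.2 applies.

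Let $P_\omega$ be $T_\omega$ with $L_\omega$ and the tubes of the children removed. Then

$$
w=\sigma_\omega\ \text{ on }P_\omega,\qquad w=\sigma_{\omega^-}+(\sigma_\omega-\sigma_{\omega^-})\varphi_\omega\ \text{ on }L_\omega .
$$

These sets cover $T_\emptyset$ up to a null set. Let $P^k$ be the union of the plateaus $P_\omega$ of the leaves of branch $k$. Then $w=s_k$ on $P^k$, and $|P^k|$ is comparable to $v_{N_k}$.

**Step 3 (the scales $\tau_k$).** We claim that

$$
\int_{T_\emptyset\setminus L_\emptyset}D(w,\tau_k)\,dx\le C\quad\text{for all }k.\tag{5.8}
$$

For $\omega$ of length $n\ge1$, polar coordinates around $y_\omega$ and Lemma 2.4 c) give

$$
\int_{L_\omega}D(w,\tau_k)\,dx\le C\kappa_\omega\lambda^{2n}\big(M(\sigma_\omega)+M(\sigma_{\omega^-})\big).
$$

If $\omega$ is not a leaf, the integral over $P_\omega$ is at most $C\lambda^{2n}M(\sigma_\omega)$. By (5.6) and (5.2), all of these terms that involve the level of a non-leaf have a finite sum. By (5.3), the remaining terms from the layers of the leaves add up to at most

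$$
C\sum_l2^{-l}v_{N_l}M(s_l)\le C\sum_ll\,2^{-l}.
$$

It remains to consider the plateaus $P^l$. For $l\le k$ we use (5.5), and for $l>k$ we use $D(s_l,\tau_k)\le C/\tau_k$. By (5.4), their total contribution is at most

$$
C\sum_{l\le k}v_{N_l}\big(1+j''(s_l)\big)+C\sum_{l>k}\frac{v_{N_l}}{\tau_k}\le C\sum_l2^{-l}.
$$

This proves (5.8).

Fix $z_0\in C_c^\infty(\{\varrho_\emptyset<R/2\})$ with $0\le z_0\le1$ and $z_0=1$ on the tubes of the children of $\emptyset$. For $0\le r\le\varepsilon$, we have $\psi_t(s,r)\le\varepsilon^2D(s,t\varepsilon)$. Hence (5.8) implies

$$
Q_{\tau_k/\varepsilon}(\varepsilon z_0)\le C\varepsilon^2\quad\text{for all }k\text{ and all }\varepsilon>0.\tag{5.9}
$$

**Step 4 (the direction).** Let $\nu_k$ be the normalized Lebesgue measure on $P^k$. We show that

$$
\nu_k(B_r(x))\le Cr^{d-2+\theta}\quad\text{for all }k,x,r.\tag{5.10}
$$

For $r\le R_{N_k}$, this holds because the density of $\nu_k$ is at most $CR_{N_k}^{\theta-2}$. For $r\ge R$ it is trivial. Let $R_{n+1}<r\le R_n$ with $n<N_k$. The ball meets a bounded number of tubes of words of length $n$. Each of them contains at most $2^{N_k-n}$ leaves of branch $k$. Each such leaf has $\nu_k$-mass $2^{1-N_k}$, and by rotational symmetry the ball contains at most a fraction $Cr^{d-2}$ of it. Thus $\nu_k(B_r(x))\le C2^{-n}r^{d-2}\le Cr^{d-2+\theta}$.

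By (5.10), the Riesz energies of $\nu_k$ with exponent $d-2+\theta/2$ are bounded. By [14, Lemma 12.12], they are a constant multiple of $\int|\hat\nu_k(\xi)|^2|\xi|^{-2+\theta/2}\,d\xi$. So $(\nu_k)$ is bounded in the dual of $H^{1-\theta/4}(\mathbb R^d)$. Since $V$ embeds compactly into $H^{1-\theta/4}(\mathbb R^d)$, a subsequence converges in $V^*$ to some $\nu$, and $\langle\nu,z_0\rangle=1$. From now on, $k$ runs through this subsequence.

**Step 5 (the scales $r_k$ and the contradiction).** Take $g:=\nu$, and suppose that $\delta_t\rightharpoonup\delta$ as $t\searrow0$. Let $\varepsilon>0$ and $t:=r_k/\varepsilon$. Since $u\mapsto uD(s_k,tu)$ is non-decreasing,

$$
\psi_t(s_k,r)\ge\varepsilon D(s_k,r_k)\,(r-\varepsilon)\quad\text{for all }r\in\mathbb R .
$$

Integrating over $P^k$ and using (3.2), we get

$$
\|\nu\|_*^2\ge Q_t(\delta_t)\ge\tfrac14\,\varepsilon\,(\min c)\,M(s_k)\,|P^k|\,\big(\langle\nu_k,\delta_t\rangle-\varepsilon\big).
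$$

By (5.3), $M(s_k)|P^k|\to\infty$. Hence $\langle\nu,\delta\rangle\le\varepsilon$ for every $\varepsilon>0$. Now (3.2) gives $\limsup\|\delta_t\|^2\le\langle\nu,\delta\rangle\le0$, so $\delta_t\to0$ in $V$.

Finally, use (3.1) with $z=\varepsilon z_0$ and $t=\tau_k/\varepsilon$. Letting $k\to\infty$, we obtain from (5.9) that

$$
C\varepsilon^2\ge\langle\nu,\varepsilon z_0\rangle=\varepsilon .
$$

This is false for small $\varepsilon$. Remark 3.1 completes the proof. ∎

Theorem 4.1 and Propositions 5.1 and 5.2 together prove our main result.

**Theorem 5.3.** *Let Assumption 2.1 hold, and let $d/2<p<\infty$. The following are equivalent.*

i) *$j$ satisfies* (A) *and* (B) *on $\mathbb R$.*

ii) *$S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Hadamard directionally differentiable at every point.*

iii) *For all $f\in L^p(\Omega)$ and $g\in C_c^\infty(\Omega)$, the quotients $(S(f+tg)-S(f))/t$ converge in the sense of distributions as $t\searrow0$.*

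*If $j'$ is locally Hölder continuous, these statements are also equivalent to the following.*

iv) *The convergence in* iii) *holds for all $g\in C_c^\infty(\Omega)$ and all $f\in L^\infty(\Omega)$ with $S(f)\in C_c^2(\Omega)$.*

**Corollary 5.4.** *Let $d/2<p<\infty$. The map $S:L^p(\Omega)\to H_0^1(\Omega)$ is Fréchet differentiable at every point if and only if* (A) *and* (B) *hold on $\mathbb R$ and $j''_+=j''_-$ everywhere.*

*Proof.* Under these conditions, the functional $Q$ of Theorem 4.1 is a quadratic form on the subspace $\{Q<\infty\}$. Thus $S'(f;\cdot)$ is linear. The difference quotients are equi-Lipschitz in $g\in V^*$ and hence converge uniformly on compact subsets of $V^*$. The unit ball of $L^p(\Omega)$ is such a set.

Conversely, Theorem 5.3 gives (A) and (B). Suppose $j''_+(s)\ne j''_-(s)$. By Lemma 2.3 a), both values are finite. Take $w$, $f$ and $z$ as in the proof of Proposition 5.1, and put $g_\pm:=Az+cj''_\pm(s)z$. Applying (5.1) to $z$ and to $-z$ gives $S'(f;\pm g_\pm)=\pm z$. Linearity would imply $S'(f;g_+-g_-)=0$. Then (3.4) yields $\varepsilon\langle g_+-g_-,z\rangle\le Q(\varepsilon z)\le C\varepsilon^2$ for all real $\varepsilon$. This is impossible, since $\langle g_+-g_-,z\rangle\neq0$. ∎

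## 6. Conclusions and Comparison with Known Results

The criterion does not depend on $\Omega$, $A$, $c$, $d$ or $p$. We illustrate it with four examples. Where only $j'$ or $j''$ is specified, we normalize by $j(0)=j'(0)=0$.

*Power laws.* Let $j(s)=b_+(s^+)^{q_+}+b_-(s^-)^{q_-}$ with $b_\pm>0$ and $q_\pm>1$. Condition (B) always holds. Comparing the two sides of the origin shows that (A) holds exactly when $\min(q_+,q_-)\ge2$ or $q_+=q_-$. In all other cases there is a bounded load without a directional derivative. The same is true for $j(s)=(s^+)^q$ with $1<q<2$. So the differentiability found in [1] depends on the two singular exponents being equal.

*Everywhere differentiable nonlinearities.* Let $0\le\varphi\in C_c^\infty(0,1)$ have integral one, and put

$$
j''(s)=\sum_{k\ge2}k\,\varphi\big(4^k(s-2^{-k})\big).
$$

Then $j'$ is Hölder continuous, smooth away from $0$, and differentiable at $0$ with $j''(0)=0$. On $(2^{-k},2^{-k}+4^{-k})$, the function $j''$ has mean $k$ and infimum $0$. Thus (A) fails, and $S$ is not directionally differentiable at some bounded load.

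*Dense singularities.* Let $j''(s)=\sum_k2^{-k}|s-x_k|^{-1/2}$, where $(x_k)$ is dense in $\mathbb R$. The mean of each summand over an interval is at most a fixed multiple of its infimum there, which gives (A). Dominated convergence, or Fatou's lemma where the series diverges, shows that $j''_\pm(s)$ both equal the value of the series at every $s$. Corollary 5.4 applies, although $j'$ is Lipschitz on no interval.

*The devil's staircase.* If $j'$ is the Cantor function, then there is a bounded load without a directional derivative. Theorem 4.3 nevertheless gives the derivative at every $C^1$-solution with isolated critical points. Its bilinear form contains surface integrals over the level sets of $w$, weighted by the Cantor measure.

The functions $j$ in [3, Theorem 4.14] have a kink and thus violate (A). By Theorem 5.3, that theorem needs some restriction on the load or the solution, however large the finite exponent $p$ is. Theorem 4.3 makes the formal pullback identity of [3, Section 5] rigorous for every convex $j$, provided that $w\in C^1(\Omega)$ and $\mathcal N$ has capacity zero. It does not contain [3, Theorem 4.14], which allows $w$ to be flat at the level of the kink.

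Our characterization covers bounded loads only when $j'$ is locally Hölder continuous. For other $j$, including $j=|\cdot|$, we do not claim that a counterexample exists in $L^\infty(\Omega)$.
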